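# Lower Bounds on the Number of Edges in Optimal Bow-Free and Arid Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dash, Gonçalves and Gao (2025) extended exact score-based learning from ancestral graphs to arid and bow-free graphs. We determine how much each extension can gain, and how much can be lost by stopping at bow-free graphs. We consider linear Gaussian data from an arbitrary acyclic directed mixed graph, with generic parameters, in the large-sample limit. Our main tool is a graphical lower bound on the skeleton of every bow-free or arid graph that fits such data. The bound is exact when no node has two children in its own district.

On $d\ge4$ nodes, an arid ground truth with $2d-3$ edges can force the ancestral BIC optimum to be complete. A bow-free ground truth with $2d-2$ edges can force the arid optimum to be complete. A ground truth with $2d-3$ edges and a single bow can force the bow-free optimum to be complete. All three edge counts are the smallest possible. For random ground truths with equal probabilities of directed and bidirected edges, the ancestral and arid optima become dense at the same sharp threshold, edge probability $(\ln d)/d$. The bow-free optimum remains as sparse as the truth until the probability is of order $1/\sqrt{d\ln d}$.

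## 1 INTRODUCTION

Acyclic directed mixed graphs (ADMGs) describe causal systems with unmeasured confounders. Exact learning methods work within subclasses of ADMGs. Chen et al. (2021) gave an integer program for ancestral graphs. Dash et al. (2025) gave the programs ARIP and BIP for the larger classes of arid and bow-free graphs. A larger class can express more constraints, so it may fit the data with fewer edges. The standard example is the four-node Verma graph, where one edge is saved (Bhattacharya et al., 2021).

The possible saving is determined by how a learner behaves when the truth lies outside its class. Upper bounds are suggested by the maximal ancestral projection (Richardson and Spirtes, 2002) and the maximal arid projection (Shpitser et al., 2018), which preserve nonparametric constraints. Evans (2021) showed that nodes adjacent in the latter projection can be made perfectly dependent. These results do not give lower bounds for ARIP or BIP. Both programs admit non-maximal graphs, whose missing edges impose constraints specific to linear models, and both search over all causal orders.

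For linear models, equivalent bow-free graphs have the same skeleton (Nowzohour et al., 2017). For a generic bow-free truth, the sparsest representations lie in the true equivalence class (Asiaee et al., 2026). Van Ommen (2024) gave a randomized test of whether one given bow-free model contains a given ADMG model. We know of no earlier lower bound on the extra edges needed by *every* arid or bow-free graph, beyond small examples.

**Main Contributions** We identify subgraphs of the ground truth that force an adjacency in every arid or bow-free graph that fits it (Theorem 3.1). A matching construction determines the limiting skeletons of ARIP and BIP when no node has two children in its own district (Theorem 3.2). We then find the exact number of edges needed to force a complete graph in each class (Theorem 3.3). Finally, we show that quadratic gaps are typical for random graphs, including those from the generator of Dash et al. (2025) before degrees are truncated (Theorem 4.1).

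## 2 LEARNING PROBLEM

### 2.1 Preliminaries

An ADMG $G$ on $V=\{1,\dots,d\}$ has directed and bidirected edges and no directed cycle. Nodes joined by a bidirected edge are *spouses*. The connected components of the bidirected part are *districts*. We write $\mathrm{pa}(T)$ for the parents of nodes in $T$, and $\mathrm{an}(v)$ for the ancestors of $v$, including $v$. The *skeleton* is the set of adjacent pairs.

A *bow* is a pair of edges $u\to v$, $u\leftrightarrow v$. A set $T$ is a *c-tree with root $v$* if the bidirected part of $G[T]$ is connected and every node of $T$ has a directed path to $v$ in $G[T]$. A graph is

- *bow-free* if it has no bow;
- *arid* if all its c-trees are single nodes;
- *ancestral* if no node is a spouse of one of its ancestors.

Ancestral graphs are arid, and arid graphs are bow-free.

We also need a special kind of c-tree, defined recursively. A single node is a *bow tree* rooted at itself. Suppose that $A$ and $A'$ are disjoint bow trees with roots $x$ and $y$, that $x$ has a child in $A'$, and that a bidirected edge joins $A$ to $A'$. Then $A\cup A'$ is a bow tree with root $y$. A large bow tree may contain just one bow.

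### 2.2 Graphical Models

The linear Gaussian model of $G$ is $X=BX+\epsilon$ with $\epsilon\sim N(0,\Omega)$. Here $B_{vu}=0$ unless $u\to v$. The matrix $\Omega$ is positive definite, and its off-diagonal entries are supported on the bidirected edges. Let $M(G)$ be the set of resulting covariance matrices

$$\Sigma=(I-B)^{-1}\Omega(I-B)^{-T}.$$

Let $Z(H)$ be the set of positive definite matrices that satisfy every polynomial equation valid on $M(H)$. We say that $H$ *covers* $G$ if $M(G)\subseteq Z(H)$. Let

$$e_{\rm anc}(G)\ \ge\ e_{\rm arid}(G)\ \ge\ e_{\rm bf}(G)$$

be the smallest numbers of edges in an ancestral, arid and bow-free graph covering $G$. Each is at most $\binom d2$, and none decreases when an edge is added to $G$.

### 2.3 Graph Scores

Given $n$ independent samples, the BIC score of $H$ is twice the supremum of the log-likelihood over $M(H)$, minus $(2d+|E(H)|)\ln n$. With exact scores and a full list of candidate c-components, ARIP and BIP maximize this score over their classes.

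**Proposition 2.1.** *Fix an ADMG $G$ and one of the three classes $\mathcal K$. For almost all parameters of $G$, with probability tending to one as $n\to\infty$, every score-maximizing graph in $\mathcal K$ covers $G$ and has $e_{\mathcal K}(G)$ edges.*

For these parameters, a graph that does not cover $G$ loses a score of order $n$. Our lower bounds therefore also apply to restricted candidate lists and to heuristics: their output either has the stated edges or does not fit the data. Proofs are deferred to Appendix A.

## 3 LOWER BOUNDS FOR BOW-FREE AND ARID GRAPHS

### 3.1 Forced Adjacencies

**Theorem 3.1.** *Let $G$ be any ADMG and let $H$ be an arid graph covering $G$. Distinct nodes $u,v$ are adjacent in $H$ if either*

1. *$G$ has a c-tree $T$ with root $v$ such that $u\in T\cup\mathrm{pa}(T)$, or*
2. *$G$ has disjoint c-trees with roots $u$ and $v$ that are joined by a bidirected edge.*

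*The same holds for bow-free $H$, with bow trees in place of c-trees.*

The causal order of $H$ is unrestricted. Taking single nodes as the trees shows that $H$ contains the skeleton of $G$.

The proof places large noise terms on the bidirected edges of a tree. They hide a signal at the other nodes and cancel at the root. This cancellation device appears in Drton et al. (2011) and Evans (2021). We show that the resulting limit points force adjacencies in every arid cover. For bow trees, we move the limit points arbitrarily close to the identity matrix, where they constrain every bow-free cover.

### 3.2 Matching Constructions

Two node sets *touch* if they intersect or are joined by a bidirected edge. For each class, assign a set $T_v$ to each node $v$ of $G$.

- **Ancestral:** $T_v$ is the district of $v$ in $G[\mathrm{an}(v)]$.
- **Arid:** $T_v$ is the largest c-tree with root $v$.
- **Bow-free:** Process the nodes in topological order, starting each from $T_v=\{v\}$. While some $w\in\mathrm{pa}(T_v)\setminus T_v$ has $T_w$ touching $T_v$, replace $T_v$ by $T_v\cup T_w$.

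Put $N_v=(T_v\cup\mathrm{pa}(T_v))\setminus\{v\}$. The *projection* $G^{\mathcal K}$ has an edge $u\to v$ whenever $u\in N_v$. Any remaining pair receives a bidirected edge if $T_u$ and $T_v$ touch. The first two projections are non-maximal variants of those cited in the introduction.

**Theorem 3.2.** *The graph $G^{\mathcal K}$ belongs to $\mathcal K$, and $M(G)\subseteq M(G^{\mathcal K})$. Suppose that no node of $G$ has two children in its own district, and that $\mathcal K$ is the arid or bow-free class. Then every graph in $\mathcal K$ that covers $G$ contains the skeleton of $G^{\mathcal K}$.*

Under this condition, the limiting output in Proposition 2.1 has exactly the skeleton of the projection. The condition holds whenever districts have at most two nodes, and it holds for all the graphs in the next theorem.

### 3.3 Extremal Graphs

Let $C_d$ be the chain with edges $i\to i+1$ for $i<d$ and $i\leftrightarrow i+2$ for $i<d-1$.

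**Theorem 3.3.** *Let $d\ge4$.*

*(a) The graph $C_d$ is arid, has $2d-3$ edges, and has $e_{\rm anc}=\binom d2$.*

*(b) Adding $1\leftrightarrow4$ to $C_d$ gives a bow-free graph with $2d-2$ edges and $e_{\rm arid}=\binom d2$.*

*(c) Replacing $1\leftrightarrow3$ in $C_d$ by $2\leftrightarrow3$ gives a graph with $2d-3$ edges, one bow, generically identifiable parameters, and $e_{\rm bf}=\binom d2$.*

*(d) These edge counts are optimal. Every ADMG with fewer than $2d-3$ edges has $e_{\rm anc}<\binom d2$. Every bow-free graph with fewer than $2d-2$ edges has $e_{\rm arid}<\binom d2$.*

In each example, every node has at most one parent and degree at most five. The learner for the smaller class nevertheless detects no constraint, and its skeleton precision is $O(1/d)$. In particular, moving one endpoint of one edge changes the limiting output of BIP from $2d-3$ edges to the complete graph.

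Such gaps require large districts.

**Corollary 3.4.** *If the districts of $G$ have at most $s$ nodes, then $e_{\rm anc}(G)\le s|E(G)|$. For $s\ge4$, disjoint copies of the $s$-node examples in Theorem 3.3 have $e_{\mathcal K}(G)\ge (s/4)|E(G)|$ for the respective class.*

## 4 RANDOM GRAPHS

Let $G(d,p)$ contain each edge $i\to j$ and each edge $i\leftrightarrow j$, for $i<j$, independently with probability $p$. Let $G^-(d,p)$ be obtained by deleting the bidirected edge of every bow. This is the bow-free generator of Dash et al. (2025) with $p_{dir}=p_{bidir}=p$, before they delete edges to meet size bounds.

**Theorem 4.1.** *Let $G=G(d,p)$ have $m$ edges. The following hold with probability tending to one as $d\to\infty$.*

*(a) Let $p=c(\ln d)/d$ for a constant $c>0$. If $c<1$, then $e_{\rm anc}$, $e_{\rm arid}$ and $e_{\rm bf}$ are all $(1+o(1))m$. If $c\ge1$, then $e_{\rm anc}$ and $e_{\rm arid}$ both equal*

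$$\Big(1-\frac1{c^2}+o(1)\Big)\binom d2 .$$

*The same statements hold for $G^-(d,p)$.*

*(b) If $(\ln d)/d\le p\le 1/(10\sqrt{d\ln d})$, then $e_{\rm bf}=(1+o(1))m$.*

*(c) For each $\eta>0$ there is a constant $K$ such that $p\ge K/\sqrt{d\ln d}$ implies $e_{\rm bf}\ge(1-\eta)\binom d2$.*

On these ground truths, passing from ancestral to arid graphs changes neither the threshold nor the limiting density. Passing to bow-free graphs raises the tolerable average degree from order $\ln d$ to order $\sqrt{d/\ln d}$. Just past this second threshold, a vanishing fraction of the true edges lie in bows, yet most pairs are adjacent in every bow-free graph that fits.

The first threshold is that of the transitive closure of a random DAG (Pittel and Tungol, 2001). The growth of bow trees is a directed, ordered form of jigsaw percolation (Brummitt et al., 2015), whose threshold on undirected random graphs was found by Bollobás et al. (2017). Our proofs of (b) and (c) adapt their strategy of counting doubly connected sets and growing a small seed.

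## 5 CONCLUSION

Each extension made by Dash et al. (2025) can replace a complete graph by one with about $2d$ edges. Allowing a single bow can give the same improvement again, without losing generic identifiability. Better cutting planes or larger lists of bow-free c-components cannot recover this loss.

Our results concern the large-sample limit and do not bound the sample size at which the forced edges appear. We also leave open the sharp constant in the bow-free threshold, and whether the condition on children in Theorem 3.2 can be removed.

## A PROOFS

Write $\overline M(G)$ for the Euclidean closure of $M(G)$ within the positive definite matrices. If $H$ covers $G$, then $\overline M(G)\subseteq Z(H)$. All models are invariant under rescaling the variables.

### A.1 Parameter Recovery

The first lemma restates known identification procedures (Brito and Pearl, 2002; Drton et al., 2011; Shpitser et al., 2018). We prove it because we need the formulas away from the model as well.

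**Lemma A.1.** *Let $H$ be bow-free. There are a polynomial $h$ and a rational map $\psi$, defined on $\mathcal U=\{\Sigma\succ0:h(\Sigma)\ne0\}$, with the following properties.*

1. *For $\Sigma\in\mathcal U\cap Z(H)$, the value $\psi(\Sigma)$ is a parameter pair $(B,\Omega)$ of $H$ with covariance $\Sigma$.*
2. *The map $\psi$ commutes with sign changes of the variables.*
3. *The set $\mathcal U$ contains $I$. If $H$ is arid, it contains every positive definite matrix.*

*Proof.* Compute the rows of $B$ in topological order. For a node $v$, solve the linear system

$$\operatorname{Cov}\Big(\epsilon_u,\ X_v-\sum_{w\in\mathrm{pa}(v)}B_{vw}X_w\Big)=0,\qquad u\in\mathrm{pa}(v),$$

where $\epsilon_u=((I-B)X)_u$ is already known. On $M(H)$ the true coefficients satisfy these equations, because $H$ has no bows. At $\Sigma=I$ every system has the identity as its matrix. Let $h$ be the product of the determinants, with denominators cleared successively.

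For arid $H$ we use a different formula for row $v$. Start with $S=V$. Alternately replace $S$ by the ancestors of $v$ in $H[S]$ and by the district of $v$ in $H[S]$. This process ends at a c-tree, hence at $\{v\}$.

We maintain linear forms $Y_S$ in $X$ whose coefficient matrix on $X_S$ is the identity. On the model they satisfy

$$Y_S=(I-B_{SS})^{-1}\epsilon_S. \tag{1}$$

Initially $Y=X$. In an ancestor step, discard the unneeded forms. This preserves (1).

In a district step with new set $D$, let $R_w$ be the residual of $Y_w$ after regression on the earlier forms in $Y_S$. The forms are linearly independent, so these regressions are defined for all $\Sigma\succ0$. The coefficient matrix of $R_D$ on $X_D$ is unit triangular. Multiply $R_D$ by its inverse to obtain the new $Y_D$.

On the model, $R_w$ is the residual of $\epsilon_w$ on the earlier errors in $S$. Distinct districts of $H[S]$ have uncorrelated errors, so $R_D=Q\epsilon_D$ for a unit triangular $Q$. Its coefficient matrix on $X_D$ is $Q(I-B_{DD})$, which gives (1) for $D$. At the end, $Y_v=\epsilon_v$ on the model. Read row $v$ of $B$ from the coefficients of $Y_v$ on $\mathrm{pa}(v)$. In this case let $h$ be a common denominator, which has no positive definite zero.

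In both cases, put $\Omega=(I-B)\Sigma(I-B)^T$ and let $\psi$ record the entries of $B$ and $\Omega$ allowed by $H$. A forbidden entry of $\Omega$, multiplied by a sufficiently high power of $h$, is a polynomial that vanishes on $M(H)$. That entry therefore vanishes on $\mathcal U\cap Z(H)$. Every step commutes with sign changes. □

**Proof of Proposition 2.1.** There are finitely many graphs $H$ in the class.

If $H$ does not cover $G$, some polynomial vanishing on $M(H)$ is nonzero for almost all parameters of $G$. The true covariance $\Sigma$ then lies outside $\overline M(H)$. Since the sample covariance converges to $\Sigma$, the best log-likelihood of $H$ falls short of the unconstrained maximum by an amount of order $n$.

If $H$ covers $G$, then $h(\Sigma)\ne0$ for almost all parameters, because $I\in M(G)$. Lemma A.1 gives $\Sigma\in M(H)$, so the shortfall is bounded in probability. The penalty of $\ln n$ per edge now selects a sparsest cover. □

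**Lemma A.2.** *Let $H$ be bow-free, and let $\Sigma^0\succ0$ be block diagonal for a partition $\{v\},S,R$ of $V$. Suppose that $H$ is arid or that $\Sigma^0=I$. For $c\in\mathbb R^S$, let $\Sigma(c)$ be obtained from $\Sigma^0$ by setting $\operatorname{Cov}(X_v,X_S)=c$. If $\Sigma(c)\in Z(H)$ for all small $c$, then $v$ is adjacent in $H$ to every node of $S$.*

*Proof.* Let $g(\theta)$ be the vector $\operatorname{Cov}(X_v,X_S)$ given by parameters $\theta$ of $H$. By Lemma A.1, $g(\psi(\Sigma(c)))=c$ for small $c$. The derivative of $g$ at $\theta^0=\psi(\Sigma^0)$ therefore has rank $|S|$.

Consider the two sign changes $X_v\mapsto-X_v$ and $X_S\mapsto-X_S$. Each fixes $\theta^0$ and negates $g$. If a parameter is fixed by either sign change, then $g$ stays zero when that parameter alone is varied from $\theta^0$.

The only parameters negated by both changes belong to edges between $v$ and $S$. There must be at least $|S|$ such edges, and $H$ has at most one edge per pair. □

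### A.2 Proof of Theorem 3.1

**Arid covers.** Let $T$ be a c-tree with root $v$. Choose a spanning arborescence directed towards $v$ and give its edges coefficient 1. Also choose a bidirected spanning tree of $T$, and give each of its edges $e$ an independent standard normal variable $Z_e$. Put

$$\pi_w=\sum_{e\ni w}\pm Z_e,$$

with opposite signs at the two ends of each edge. Then $\sum_{w\in T}\pi_w=0$, and the $\pi_w$ with $w\ne v$ form a basis for the span of the $Z_e$.

Set $\epsilon_w=\pi_w/\delta+s_w$ for $w\in T$, with the $s_w$ chosen below. Unspecified coefficients and unspecified terms $s_w$ are zero. Unused nodes are independent standard normals. The terms $\pi_w$ cancel in $X_v$.

For $w\in T\setminus\{v\}$, as $\delta\to0$ the variable $\delta X_w$ tends to the sum of $\pi$ over the subtree at $w$. These limits again form a basis for the span of the $Z_e$. We rescale these nodes by $\delta$. In each construction below the limiting covariance is positive definite, so the parameters are valid for small $\delta$ and the limit lies in $\overline M(G)$. Let $Z_0$ and $U$ be further independent standard normals.

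*The case $u\in T$.* For a small vector $a$, add $a_eZ_e$ to $s_w$ at one endpoint $w$ of each $e$. Add $\sqrt{1-|a|^2}\,Z_0$ to $s_v$. Errors are correlated only along the bidirected tree, and

$$X_v=\sum_ea_eZ_e+\sqrt{1-|a|^2}\,Z_0.$$

In the limit, the covariance of $X_v$ with $S=T\setminus\{v\}$ ranges over a neighborhood of zero while all other entries stay fixed. Lemma A.2 applies.

*The case $u\in\mathrm{pa}(T)\setminus T$.* Let $X_u=U$, give one edge from $u$ into $T$ coefficient $t$, and put $s_v=\sqrt{1-t^2}\,Z_0$. In the limit, $X_u$ and $X_v$ have correlation $t$ and are independent of the other nodes. The covariance of the other nodes does not depend on $t$. Apply Lemma A.2 with $S=\{u\}$.

*The case of disjoint c-trees.* Let $T'$ have root $u$, and let $y'\leftrightarrow y$ join $T'$ to $T$. Perform the construction independently on both trees. Add $U$ to $s_{y'}$, add $tU$ to $s_y$, and add $\sqrt{1-t^2}\,Z_0$ to $s_v$. Then $X_u=U$, and we conclude as in the previous case.

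**Bow-free covers.** Given a bow $x\to y$, $x\leftrightarrow y$, define its *contraction* $G'$ as follows. Give $y$ all parents of $x$ and all spouses of $x$ other than $y$. Then delete every edge at $x$ except $x\leftrightarrow y$. The result is acyclic. We claim that

$$M(G')\subseteq\overline M(G). \tag{2}$$

Take a model $X'$ of $G'$ with errors $\epsilon'$. Write $X'_y=P+P'+\epsilon'_y$, where $P$ is a combination of the original parents of $x$, and $P'$ is a combination of the original parents of $y$ other than $x$.

Choose $\zeta$ in the span of the errors $\epsilon'_w$, $w\ne x,y$, such that for each of these $w$,

$$\operatorname{Cov}(\zeta,\epsilon'_w)=\begin{cases}\operatorname{Cov}(\epsilon'_y,\epsilon'_w)&\text{if }w\leftrightarrow x\text{ in }G,\\0&\text{otherwise.}\end{cases}$$

Keep the other structural equations, and set

$$X_x=\delta P+(\epsilon'_x+\delta\zeta),\qquad X_y=P'+X_x/\delta+(\epsilon'_y-\zeta-\epsilon'_x/\delta).$$

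The terms in parentheses are the new errors. They are linearly independent together with the other errors. Their covariances are allowed by $G$, because $\epsilon'_x$ is uncorrelated with every $\epsilon'_w$, $w\ne x,y$. We have $X_w=X'_w$ for all $w\ne x$, and $X_x\to X'_x$ as $\delta\to0$. This proves (2).

Every bow tree can be contracted so that:

- its non-root nodes have only a bidirected edge to the root;
- the root receives all outside parents and spouses of the tree, and keeps its own outside children;
- edges with both ends outside the tree are unchanged.

This follows by induction. For a bow tree $A\cup A'$, contract $A$ and then $A'$. Their roots now form a bow, which we contract in turn.

Under either hypothesis of the theorem, these contractions produce an edge between $u$ and $v$. By (2), $\overline M(G)$ contains the identity matrix with its $uv$ and $vu$ entries changed to any small $t$. Apply Lemma A.2 with $\Sigma^0=I$ and $S=\{u\}$. □

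### A.3 Proof of Theorem 3.2

In all three constructions, $T_v\subseteq\mathrm{an}(v)$ and the bidirected part of $G[T_v]$ is connected. Moreover,

$$u\in N_v\ \text{ and }\ T_u\text{ touches }T_v\quad\Longrightarrow\quad T_u\subseteq T_v\setminus\{v\}. \tag{3}$$

For the ancestral and arid constructions, this follows from the maximality of $T_v$. For the bow-free construction, the stopping rule gives $u\in T_v$, and induction in topological order gives $T_u\subseteq T_v$. In every case $v\notin T_u$, because $u$ is a proper ancestor of $v$.

Let $\epsilon'_v$ be the residual of $\epsilon_v$ on $\epsilon_{T_v\setminus\{v\}}$. It equals $X_v$ minus a combination of $X_{N_v}$. The errors $\epsilon'_u$ and $\epsilon'_v$ are uncorrelated if their sets do not touch. By (3), they are also uncorrelated if $u\in N_v$. Thus $M(G)\subseteq M(G^{\mathcal K})$.

Each projection is bow-free and has the same ancestor relation as $G$. In the ancestral construction, if $u$ is a proper ancestor of $v$ and their sets touch, then $u\in T_v$. The pair receives a directed edge, so the projection is ancestral.

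In the arid construction, let $S$ be a c-tree of the projection with root $v$. Then $\bigcup_{w\in S}T_w$ is a c-tree of $G$ with root $v$, so $S\subseteq T_v$. All other nodes of $S$ are therefore parents of $v$ in the projection. Hence $v$ has no spouse in $S$, and $S=\{v\}$.

Now suppose that no node has two children in its district. If two c-trees intersect, follow the unique directed path within the district from a common node. The first root reached belongs to both trees.

It follows that each merge in the bow-free construction joins disjoint sets, so each $T_v$ is a bow tree. In both the arid and the bow-free projection, it also follows that bidirected edges arise only from disjoint sets. Theorem 3.1 then forces every adjacency of the projection. □

### A.4 Proofs of Theorem 3.3 and Corollary 3.4

**(a)** No directed edge of $C_d$ lies within a district, so $C_d$ is arid.

Suppose that $u<v$ are nonadjacent in an ancestral cover $H$. By Theorem 3.1, $v-u\ge3$. In an ancestral model, each error is the ordinary regression residual of its node on its parents. The residuals of $X_u$ and $X_v$ on their parents in $H$ are therefore uncorrelated on $M(H)$. Clearing denominators shows that the same holds on $M(C_d)$.

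Let $y\in\{u+1,u+2\}$ have the parity of $v$, and let $T=\{y,y+2,\dots,v\}$. Give the path $y\to y+1\to\dots\to v$ unit coefficients. Define $\pi_w$ from the bidirected path on $T$ as in Section A.2. Put $\epsilon_w=\pi_w/\delta$ on $T$, and add $Z_0$ to $\epsilon_v$.

Let $X_u=U$. Add $U$ to $X_y$, through the directed edge if $y=u+1$ and through $\epsilon_y$ if $y=u+2$. All other coefficients are zero. Each remaining node has error $\delta\xi_w$, where the $\xi_w$ are independent standard normals.

Then $X_v\to U+Z_0$ as $\delta\to0$. Every $X_w$ with $w\ne u,v$ lies in the span of the $\xi$ variables, $\pi_y+\delta U$, and the $\pi_w$ with $w\in T\setminus\{y,v\}$. These vectors converge to linearly independent vectors orthogonal to $U$ and $Z_0$. The two residuals therefore tend to $U$ and $U+Z_0$. Their covariance tends to 1, a contradiction.

**(b)** The first three nodes are pairwise adjacent. For $v\ge4$, the set $\{1,\dots,v\}$ is a c-tree with root $v$. Apply Theorem 3.1.

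**(c)** The pair $\{2,3\}$ is a bow. Using $v-1\to v$ and $v-2\leftrightarrow v$, induction shows that $\{2,\dots,v\}$ is a bow tree with root $v$. Node 1 is a parent of this set, so Theorem 3.1 forces every pair. Since node 1 has no spouse, $B_{v,v-1}=\Sigma_{1v}/\Sigma_{1,v-1}$ generically. This identifies $B$, and hence $\Omega$.

**(d)** If $e_{\mathcal K}(G)=\binom d2$, then $G^{\mathcal K}$ is complete. Deleting a node without children commutes with each projection.

Suppose that the ancestral projection is complete and $d\ge3$. Let $z$ be a node without children, and suppose it has degree at most one. If $z$ had no spouse, it would have at most one neighbor in the projection. Its only edge must therefore be $z\leftrightarrow y$, and completeness requires $y\in T_w$ for every $w\ne z$.

Both the directed part and the bidirected part of $G-z$ are then connected. Hence $G$ has at least $2(d-2)+1=2d-3$ edges. Moreover, the first two nodes in a topological order of $G-z$ form a bow.

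In every other case, deleting $z$ removes at least two edges. Induction from $d=2$ gives the bound $2d-3$.

Now let $G$ be bow-free with $e_{\rm arid}=\binom d2$, so that both its arid and ancestral projections are complete. The exceptional case above cannot occur. We can therefore delete childless nodes, removing at least two edges each time, until four nodes remain.

A c-tree on $s$ nodes has at least $2(s-1)$ edges. A bow-free graph with four nodes and at most five edges is thus arid, and equals its own arid projection. The remaining graph must have six edges, so $|E(G)|\ge6+2(d-4)=2d-2$. □

**Proof of Corollary 3.4.** Each edge of the ancestral projection lies within a district $D$ of $G$, or goes from $\mathrm{pa}(D)\setminus D$ into $D$. There are at most $s(|D|-1)/2$ edges of the first kind in $D$, and $G[D]$ has at least $|D|-1$ bidirected edges. There are at most $s$ edges of the second kind per directed edge of $G$. This proves the upper bound.

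The proofs of (a)–(c) apply within each disjoint copy, and $\binom s2/(2s-2)=s/4$. □

### A.5 Proof of Theorem 4.1

We abbreviate "with probability tending to one" by w.h.p. In parts (a) and (b), w.h.p. both $m$ and the size of the skeleton are $(1+o(1))d^2p$, and the maximum degree is $\Delta=O(dp)$. Every bow-free cover contains the skeleton, so the claims of the form $(1+o(1))m$ need only upper bounds.

We use one elementary estimate twice. Start with a single node in a set $A$. Scan earlier nodes in decreasing order, adding each one that has a child in $A$. When $|A|=j$, the waiting time for the next addition is geometric with mean

$$\frac1{1-(1-p)^j}\le1+\frac1{jp}.$$

These waiting times are independent, and their variances sum to $O(d+p^{-2})$. If $dp\to\infty$, Chebyshev's inequality gives, w.h.p.,

$$|A|\ge d/\sqrt{\ln d}\quad\text{after at most }(\ln d)/p+o(d)\text{ steps}. \tag{4}$$

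The same estimate holds for descendants.

**Part (a), upper bounds.** It suffices to treat $G$, since it contains $G^-$. Let $c<1$.

During the scan, $N=|A|$ increases with probability at most $pN$ per step. For fixed $k$, the expectation of $N(N+1)\cdots(N+k-1)$ thus grows by a factor of at most $1+kp$ per step, and ends at most $k!\,d^{ck}$. Take $k$ large and apply Markov's inequality and a union bound. W.h.p., every ancestor set has size at most $a=d^{(1+c)/2}$.

Condition on directed edges with this property, and put $\theta=pa=d^{-\Omega(1)}$. Counting bidirected paths within $\mathrm{an}(v)$ gives $\mathbb E(|T_v|-1)\le\sum_{\ell\ge1}\theta^\ell$. The ancestral projection adds at most $(1+\Delta)\sum_v(|T_v|-1)$ directed edges, which is $o(m)$ w.h.p.

A new bidirected edge $u\leftrightarrow v$ requires a bidirected path of length at least two within $\mathrm{an}(u)\cup\mathrm{an}(v)$. This has probability at most $p\sum_{\ell\ge1}(2\theta)^\ell=o(p)$. Hence $e_{\rm anc}\le(1+o(1))m$.

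For $c\ge1$ and fixed $\eta>0$, apply this argument to the first $(1-\eta)d/c$ nodes. The projection has only $o(d^2)$ edges among them. Letting $\eta\to0$ gives the required upper bound.

**Part (a), lower bound.** It suffices to treat $e_{\rm arid}(G^-)$ for $c>1$. Fix a small $\eta>0$, let $R$ be the first $\lfloor\eta d\rfloor$ nodes, and fix $v\ge(1/c+3\eta)d$.

Call a node outside $R$ *good* if it has at least $k=\lceil(\eta/2)\ln d\rceil$ spouses in $R$ in the graph $G$. Each node is good with probability $1-o(1)$, independently of the directed edges. W.h.p., $v$ is good, and (4) applied to the good nodes gives a set $A\ni v$ of at least $d/\sqrt{\ln d}$ good nodes. Each has a directed path to $v$ within $A$.

Since $p|A|\to\infty$, all but $o(d)$ nodes of $R$ have a child in $A$. On these nodes, the bidirected part of $G^-$ is a binomial random graph with diverging average degree. W.h.p., its largest component $R'$ has size $(1-o(1))|R|$.

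Condition on the edges outside $R$, on the bidirected edges of $G$ leaving $R$, and on $|R'|$. By symmetry, $R'$ is a uniformly random subset of $R$ of that size. A given good node has fewer than two $G$-spouses in $R'$ with probability at most $k\cdot o(1)^{k-1}=o(1/d)$. Also, w.h.p. no node lies in two bows, since $d^3p^4\to0$.

Thus every node of $A$ has a spouse in $R'$ in $G^-$. The set $A\cup R'$ is a c-tree with root $v$ and size at least $\eta d/2$. By Markov's inequality, w.h.p. all but $o(d)$ of the nodes $v\ge(1/c+3\eta)d$ have such a c-tree.

W.h.p., any two disjoint sets of size at least $\eta d/2$ are joined by a bidirected edge of $G^-$, since the failure probability is at most $4^de^{-\Omega(d\ln d)}$. By Theorem 3.1, each of these roots is adjacent to all but $\eta d/2$ other nodes in every arid cover. Therefore $e_{\rm arid}\ge(1-c^{-2}-O(\eta))\binom d2$. Let $\eta\to0$.

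**Part (b).** Call a set *doubly connected* if it is connected by its bidirected edges and also by its directed edges, ignoring orientation. By Cayley's formula, the expected number of such sets of size $s$ is at most

$$\binom ds s^{2(s-2)}p^{2(s-1)}\le\frac{ed}{s^3}\,(esdp^2)^{s-1}. \tag{5}$$

Let $k=\lceil\ln d\rceil$. For $s\le2k$ and large $d$, we have $esdp^2\le1/10$. W.h.p., no doubly connected set has size in $(k,2k]$. Every set formed by a merge in the bow-free construction is doubly connected and is the union of two earlier sets. Hence $|T_v|\le k$ for all $v$.

Let $c_w=|\{v:w\in T_v\}|$. The sum $\sum_w(c_w^2-1)$ counts triples $(u,v,w)$, not all equal, with $w\in T_u\cap T_v$. Each triple lies in the doubly connected set $T_u\cup T_v$, of size between 2 and $2k$. A set of size $s$ contains at most $s^3$ triples, and

$$ed\sum_{s=2}^{2k}(esdp^2)^{s-1}=O(d^2p^2)=O(d/\ln d).$$

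By (5) and Markov's inequality, w.h.p. $\sum_w(c_w^2-1)=o(d)$.

The projection adds at most $(1+\Delta)\sum_w(c_w-1)$ directed edges. If $u\ne v$ and $T_u$ touches $T_v$, some bidirected edge has one end in each set. The number of added bidirected edges is therefore at most

$$\sum_{w\leftrightarrow w'}(c_wc_{w'}-1)\le\Delta\sum_w(c_w^2-1).$$

Both quantities are $o(d^2p)$, as required.

**Part (c).** By monotonicity, assume that $p=K/\sqrt{d\ln d}$ and $\eta<1$. Couple $G$ to contain two independent copies $G_1,G_2$ of $G(d,q)$, where $q=p/2$. We first find a large bow tree in $G_1$.

Let $N=\lfloor\eta d\rfloor$ and $h=\lceil0.6\log_2d\rceil$. Let $J$ be the least integer with $2^J\ge1000/(Nq^2)$, so that $2^J=\Theta(\ln d/(\eta K^2))$. Choose disjoint intervals $W_0>W_1>\dots>W_h$ in $\{1,\dots,N\}$ with

$$|W_j|=\big\lceil N\,2^{-|j-J|/2}/10\big\rceil .$$

They fit because $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$. Each has $\Omega(d^{0.7})$ nodes.

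A *trial* starts with a layer $L_0$ consisting of one unused node of $W_0$. At stage $j=1,\dots,h$, it selects a layer $L_j$ of $2^j$ unused nodes of $W_j$, each having both a child and a spouse in $L_{j-1}$. The trial fails if there are too few candidates. All selected nodes become used. The layers of a successful trial form a bow tree with at least $d^{0.6}$ nodes.

Run up to $d^{0.05}$ trials. They use $O(d^{0.65})$ nodes, so at least half of each interval remains unused. A trial examines only pairs whose larger endpoint lies in one of its own layers, so no pair is examined twice.

Given the history, the number of candidates at stage $j$ is binomial. It has at least $|W_j|/2$ draws, each with success probability at least $\min(2^{j-1}q,1)^2/4$. By the choice of $J$, its mean is at least $2\cdot2^j$ for $j\ge J$, and at least $4^{j-J}2^j$ for $j<J$.

For $j\ge J$, the Chernoff bound gives failure probability at most $e^{-2^j/4}$. For $j<J$, split the unused nodes into $2^j$ nearly equal groups. Each group independently contains a candidate with probability at least $4^{j-J-1}$. A trial therefore succeeds with conditional probability at least

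$$(1-o(1))\prod_{1\le j<J}4^{-(J-j+1)2^j}=e^{-O(2^J)}\ge d^{-0.01},$$

provided that $K$ is large enough. W.h.p., some trial produces a bow tree $T$ with root $r\le N$.

Now expose $G_2$. W.h.p., every node outside $T$ has a spouse in $T$, since $d(1-q)^{d^{0.6}}\to0$. By (4), $r$ has at least $d/\sqrt{\ln d}$ descendants among the next $o(d)$ nodes. Consequently, all but $o(d)$ later nodes are descendants of $r$.

Append the nodes of a directed path from $r$ to $T$ one at a time. This shows that every descendant $v$ of $r$ is the root of a bow tree containing $T$. Every other node lies in this bow tree or has a spouse in it. By Theorem 3.1, $v$ is adjacent to all other nodes in every bow-free cover. Hence

$$e_{\rm bf}(G)\ge\binom d2-\binom{\eta d+o(d)}2\ge(1-\eta)\binom d2 .\qquad\square$$
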